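# Collective attacks are optimal against randomly permuted linear hash functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Renes and Renner reduced noisy channel coding to privacy amplification and information reconciliation for sources with no structure. We show that memoryless sources decide how well a binary linear map performs these two tasks. Suppose the $n$ input bits are first permuted uniformly at random. Against any quantum adversary who leaves min-entropy $nh$, the output then has at least as much entropy as it has for the worst i.i.d. classical-quantum source of entropy rate $h$, up to $o(n)$ bits. A dual statement holds for reconciliation. The error term is uniform in the map and in the adversary's dimension, but is not explicit. Consequently, linear codes that achieve the Holevo capacity of all memoryless symmetric binary-input channels, such as Reed–Muller codes, perform both tasks at the optimal rate for arbitrary sources, after a random permutation and an $o(n)$-bit adjustment by universal hashing. Good performance on all classical memoryless sources does not suffice. The main tool is a dimension-independent de Finetti theorem for bits with quantum side information.

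*Index terms:* privacy amplification, information reconciliation, quantum side information, de Finetti theorem, smooth entropies

A modular construction is only as useful as the supply of its parts. Renes and Renner [1] showed that public and private channel codes can be assembled from an extractor and a linear compressor, whatever the inner workings of either. Since their channels have no structure, the parts must work for sources with no structure, and this is usually ensured by universal hashing. Coding theory offers many other linear maps, but analyzes them almost exclusively on memoryless sources. It is natural to ask what such an analysis says about a general source and a general quantum adversary.

In this paper we show that, after a random permutation of the input, it determines the worst case to first order. This holds for every binary linear map, good or bad. For a given accuracy and entropy rate there is a finite list of i.i.d. sources, independent of the map and of the block length, and no source of that rate is appreciably worse than the worst on the list.

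Reductions from coherent to collective attacks are familiar from de Finetti theorems [2] and entropy accumulation [3]. Those results bound the entropy of a string from constraints on individual rounds. Here the only constraint is the entropy of the whole string, which the marginals do not reflect: a random word from a good code has low entropy, although any few of its bits are uniform.

Permuted codes were previously analyzed through their weight distribution, and are almost universal when it is close to binomial [4]. Linear ensembles that correct all additive noise of a given entropy are lossless condensers [5]. Classical security of an extractor does not imply quantum security [6]. Among classical memoryless symmetric channels, the binary symmetric channel is the worst at a given capacity [7]. Reed–Muller codes are known to achieve capacity in the bit-error sense on classical finite-state channels [8] and on memoryless symmetric classical-quantum channels [9]. Our result carries any guarantee of the latter kind over to quantum channels with arbitrary memory, at the price of the permutation.

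The idea is as follows. Hashing a string is equivalent to adding a random codeword to it, and the permutation pairs codeword bits with source bits at random. We undo these pairs, and observe each freed codeword bit through a memoryless channel that imitates its former partner. This would cost nothing if the two bits came from independent sources. There are two obstacles.

First, a state with small conditional mutual information need not be close to one with the product structure of an exact Markov state [10], [11]. We show that the entropies we need nevertheless behave as if it were, by expressing them through Connes cocycles, which Guţă and Jenčová [12] used to define convergence of quantum experiments. Second, the adversary may superpose strategies that call for different imitations. A Rényi entropy of order slightly above one selects among them. The overall scheme adapts the interpolation method for spin systems [13], in the contact-point form of Mourrat [14].

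Section I states the results and Section II proves them. Section III shows that they are tight and that quantum test sources are needed. Section IV treats capacity-achieving codes, and Section V concludes.

## I. Definitions and Results

All systems are finite dimensional, $\log$ is to base two, and $h_2$ is the binary entropy. A *source* is a classical-quantum state $\rho_{XE}$ with $X\in\mathbb F_2^n$. A *binary source* $W=(Z,Q)$ consists of a bit $Z$ and a quantum system $Q$, and $H(W)=H(Z|Q)$. For independent binary sources, $W\boxtimes W'=(Z+Z',QQ')$.

Let $L:\mathbb F_2^n\to\mathbb F_2^m$ be linear and surjective, with kernel $C$. On $n$ independent copies of $W$, its performance is measured by
$$
\mathrm{out}_L(W)=H(LZ^n|Q^n),\qquad \mathrm{res}_L(W)=H(Z^n|LZ^n,Q^n).
$$
These sum to $nH(W)$. The second is also the equivocation of the code $C$ on the symmetric channel $a\mapsto(a+Z,Q)$, whose capacity is $1-H(W)$. Replacing the source at one coordinate changes either quantity by at most one bit, as one sees by revealing that coordinate.

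Throughout, $\Pi$ is a uniformly random permutation of the coordinates, public and independent of the source. For $\alpha=1+s$ we use the sandwiched Rényi entropy
$$
H_\alpha(A|B)=-\tfrac1s\log\mathrm{Tr}\big(\rho_B^{-\beta}\rho_{AB}\,\rho_B^{-\beta}\big)^\alpha,\qquad \beta=\tfrac{s}{2\alpha}.
$$
Smooth min- and max-entropies are as in [1]. Standard properties are collected in Appendix A.

**Theorem 1 (Collective Attacks Are Optimal).** For every $\varepsilon>0$ and $h\in[0,1]$ there are $\alpha>1$, $n_0$, and a finite set $\mathcal T$ of binary sources with $H(W)\ge h$, such that for all $n\ge n_0$, all $L$ and all sources $\rho_{XE}$,
$$
H_\alpha(L\Pi X|E\,\Pi)\ \ge\ \min_{W\in\mathcal T}\mathrm{out}_L(W)-\big(nh-H_{\min}(X|E)\big)_+-\varepsilon n .
$$

A key is *$\delta$-secret* if it is within trace distance $\delta$ of being uniform and independent of the adversary's system and all public randomness.

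**Theorem 2 (The Two Primitives).** For every $\varepsilon>0$ and $h\in[0,1]$ there are $\zeta>0$, $n_0$, and finite sets $\mathcal T^+$ and $\mathcal T^-$ of binary sources, with entropies at least $h$ and at most $h$ respectively, such that the following hold for $n\ge n_0$, all $L$, and $0\le\delta\le\frac12$.

(a) If $H^\delta_{\min}(X|E)\ge nh$, then two-universal hashing of $L\Pi X$ to at most $\min_{W\in\mathcal T^+}\mathrm{out}_L(W)-\varepsilon n$ bits gives a $(2\delta+2^{-\zeta n})$-secret key.

(b) If $H^\delta_{\max}(X|Y)\le nh$, then $X$ can be recovered from $Y$, $\Pi$, $L\Pi X$ and $\lceil\max_{W\in\mathcal T^-}\mathrm{res}_L(W)+\varepsilon n\rceil$ further random parities, with error probability at most $4\delta+2^{-\zeta n}$.

## II. Achievability

We first prove the de Finetti theorem, then set up the interpolation, and finally evaluate its endpoint. Errors that are fixed multiples of $\varepsilon$ are absorbed by rescaling $\varepsilon$, which we take to be small.

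### A. Cocycles

Let a classical variable $w$ and a quantum system $O$ be described by positive operators $\rho_w$ with sum $\rho$, and restrict to the support of $\rho$. The state has *floor* $\gamma$ if $\rho_w\ge\gamma\rho$ for all $w$. Flipping a bit with probability $\gamma\le\frac12$ creates floor $\gamma$, and raises its conditional entropy by between $0$ and $h_2(\gamma)$.

The *cocycles* are the unitaries $u_w(t)=\rho_w^{it}\rho^{-it}$, $t\in\mathbb R$. With $\sigma_t(x)=\rho^{it}x\rho^{-it}$ and floor $\gamma$, they satisfy
$$
\sigma_t(u_w(r))=u_w(t)^\dagger u_w(t+r),\qquad
\|u_w(t)-u_w(r)\|\le|t-r|\ln\tfrac1\gamma,\qquad
\|\rho^{-1/2}u_w(t)^{\pm1}\rho^{1/2}\|\le\gamma^{-1/2}. \tag{1}
$$
The first relation is immediate. The second follows from $\|\ln\rho_w-\ln\rho\|\le\ln(1/\gamma)$. For the third, write $\rho_w^{\pm it}=\rho_w^{1/2}\rho_w^{\pm it}\rho_w^{-1/2}$.

A *word* is a product of cocycles and their inverses. Along a sequence of states with a fixed floor, and for uniformly bounded operators, we write $x\approx y$ if $\|(x-y)\rho^{1/2}\|_2\to0$. This relation is preserved by $\sigma_t$ and by left multiplication with bounded operators. By (1), it is also preserved by right multiplication with a fixed word.

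The next two lemmas are proved in Appendix B.

**Lemma 1 (Entropy as a Polynomial).** For all $\varepsilon,\gamma>0$ there is a finite linear combination $P$ of words such that every state of two bits $w=(a,b)$ and a system $O$ with floor $\gamma$ satisfies $|H(a+b|O)-\mathrm{Tr}\,\rho P|\le\varepsilon$.

**Lemma 2 (Stability of Cocycles).** Consider a sequence of states with a fixed floor, and trace-preserving conditional expectations $\mathcal E$ onto unital $*$-subalgebras of operators on $O$. Let $\hat u_w$ be the cocycles of the operators $\mathcal E(\rho_w)$. If applying $\mathcal E$ raises $H(w|O)$ by $o(1)$, then $\hat u_w(t)\approx u_w(t)$ for every $t$.

**Lemma 3 (Commutation).** Let the bits $a,b$ each have been flipped independently with probability $\gamma$, and suppose $I(a;b|O)\to0$. Then $u_{ab}(t)\approx u_a(t)u_b(t)$ and $u_a(r)u_b(t)\approx u_b(t)u_a(r)$ for all $r,t$.

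*Proof.* Apply Lemma 2 to the variable $a$, the system $(O,b)$, and the subalgebra of operators on $O$ alone. Since $\rho_b\ge\gamma\rho$, this gives $v(t):=\rho_{ab}^{it}\rho_b^{-it}\approx u_a(t)$. Multiplying on the right by $u_b(t)$ proves the first claim. Next compare the identities
$$
v(t+r)=v(t)\,u_b(t)\,\sigma_t(v(r))\,u_b(t)^\dagger,\qquad u_a(t+r)=u_a(t)\,\sigma_t(u_a(r)).
$$
They show that $u_b(t)$ commutes, up to $\approx$, with $\sigma_t(u_a(r))=u_a(t)^\dagger u_a(t+r)$. Taking $r=-t$ shows that it commutes with $u_a(t)$, and hence with every $u_a(t+r)$. ∎

### B. A De Finetti Theorem With Side Information

Fix $\gamma$ with $h_2(\gamma)\le\varepsilon$, and take $P$ from Lemma 1 for floor $\gamma^2$. Substitute $u_{ab}=u_au_b$, and treat the cocycles of $a$ as commuting with those of $b$. Then $P$ takes the form $\sum_{r=1}^df_rg_r$, where $f_r$ is a combination of words in the $u_a$ and $g_r$ is a word in the $u_b$. For independent sources the substitution is exact. Thus all $W,W'$ with floor $\gamma$ satisfy
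$$
\Big|H(W\boxtimes W')-\sum_r\langle f_r\rangle_W\langle g_r\rangle_{W'}\Big|\le\varepsilon, \tag{2}
$$
where $\langle\cdot\rangle_W$ is the expectation in the marginal state of $Q$.

**Lemma 4 (Finite Net).** For every $\varepsilon>0$ there is a finite set $\mathcal N$ of binary sources, with positive definite conditional operators, with the following property. For each binary source $W'$ there is $W\in\mathcal N$ such that $|H(W''\boxtimes W')-H(W''\boxtimes W)|\le\varepsilon$ for all binary sources $W''$. In particular, $|H(W')-H(W)|\le\varepsilon$.

*Proof.* Adding noise to create floor $\gamma$ changes the entropies by $O(\varepsilon)$. The vectors $(\langle g_r\rangle_W)_r$ lie in a bounded subset of $\mathbb C^d$. Choose finitely many sources with floor $\gamma$ whose vectors are sufficiently dense among these, and use (2). For the last claim, let $W''$ be a constant bit. ∎

Now let $\nu$ be any state of bits $A_1,\dots,A_N,B_1,\dots,B_N$ and a quantum system $O$. With $i,j$ independent uniform indices, define
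$$
\mathrm{par}(\nu)=H(A_i+B_j|O,i,j),\qquad W_A(\nu)=(A_i,\,Oi),\qquad W_B(\nu)=(B_j,\,Oj).
$$
A state $\nu'$ of the same bits and a system $O'$ is a *$p$-branch* of $\nu$ if $\mathcal K(\nu)\ge p\nu'$ for some completely positive, trace-nonincreasing map $\mathcal K$ from $O$ to $O'$.

**Lemma 5 (De Finetti).** For every $\varepsilon>0$ there is $p>0$, independent of $N$ and $\dim O$, such that every $\nu$ has a $p$-branch $\nu'$ with
$$
H\big(W_A(\nu')\boxtimes W_B(\nu')\big)\le\mathrm{par}(\nu)+\varepsilon .
$$

*Proof.* We first show that there are $\delta>0$ and $\Theta$, depending only on $\varepsilon$, with the following property. If, for independent uniform indices,
$$
I(A_iB_j;A_{i'}B_{j'}|O,i,j,i',j')\le\delta, \tag{3}
$$
then some projective measurement $\{z_\theta\}$ on $O$ with at most $\Theta$ outcomes satisfies
$$
\sum_\theta p_\theta\,H\big(W_A(\nu_\theta)\boxtimes W_B(\nu_\theta)\big)\le\mathrm{par}(\nu)+6\varepsilon. \tag{4}
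$$
Here $p_\theta$ and $\nu_\theta$ are the outcome probabilities and post-measurement states. It suffices to prove (4) eventually along any sequence for which the left side of (3) tends to zero, with $\Theta$ fixed in advance.

Let $a,b,b'$ be $A_i,B_j,B_{j'}$, each flipped independently with probability $\gamma$. Adjoin the indices to $O$, so that $\rho$ is $\nu_O$ tensored with a uniform distribution. Lemma 3 applies to each pair among $a,b,b'$. With bars denoting averages over the indices, Lemmas 1 and 3 give
$$
\Big|H(a+b|O,i,j)-\sum_r\mathrm{Tr}\,\nu_O\bar f_r\bar g_r\Big|\le\varepsilon+o(1). \tag{5}
$$
We will measure the operators $\bar g_r$ without disturbing the state.

*The averages nearly commute with the state.* Let $y$ be the real or imaginary part of some $\bar g_r$. It is a Hermitian contraction on $O$, and can be written as an average over $j'$ of combinations of words in the cocycles of $b'$. By Lemma 3 and convexity of the norm, $y$ commutes up to $\approx$ with the cocycles of $a$ and $b$, and with $\sigma_t(y)$. Averages of words preserve $\approx$ under right multiplication, just as words do. Hence $y$ commutes up to $\approx$ with
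$$
y_t=\rho_w^{it}y\rho_w^{-it}=u_w(t)\sigma_t(y)u_w(t)^\dagger,
$$
where $\rho_w$ is any of the four conditional operators of $a$ or of $b$. In an eigenbasis of $\rho_w$, the formula $\int_0^\infty\sin(\omega t)/\sinh(2\pi t)\,dt=\frac14\tanh(\omega/4)$ gives
$$
\|[y,\rho_w^{1/2}]\|_2^2=4\int_0^\infty\frac{\mathrm{Im}\,\mathrm{Tr}\,\rho_w[y_t,y]}{\sinh 2\pi t}\,dt .
$$
The numerator tends to zero for each $t$, and is uniformly $O(t)$ by (1). Therefore $\|[y,\rho_w^{1/2}]\|_2\to0$.

*Constructing the measurement.* Call a sequence of projective measurements on $O$ *gentle* if its pinching $\mathcal E$ satisfies $\|\mathcal E(\rho_w)-\rho_w\|_1\to0$ for these four operators. Continuity of entropy and Lemma 2 then give $\hat u_w\approx u_w$. The operator $\hat y$, formed like $y$ from the pinched cocycles, is therefore Hermitian, commutes with the measurement, and satisfies $\hat y\approx y$. In particular $\|[\hat y,\xi]\|_2\to0$ for $\xi=\rho_w^{1/2}$.

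Divide the spectrum of $\hat y$ into intervals of length $\eta$, with a uniformly random offset, and let $\mathcal E'$ be the resulting pinching. (Such random thresholds go back to Connes [15].) Two eigenvalues are separated with probability at most their distance divided by $\eta$. By Cauchy–Schwarz,
$$
\mathbb E\,\|\xi-\mathcal E'\xi\|_2^2\le\|[\hat y,\xi]\|_2/\eta\to0 .
$$
Moreover, $\|\rho_w-\mathcal E'\rho_w\|_1\le2\|\xi^2-(\mathcal E'\xi)^2\|_1\le4\|\xi-\mathcal E'\xi\|_2$. So for a suitable offset, the common refinement of the two measurements is again gentle.

Starting from the trivial measurement, do this for each of the $2d$ operators $y$. The result is a gentle measurement with at most $\Theta=(2/\eta+2)^{2d}$ outcomes, and numbers $c_{r\theta}$ such that
$$
\Big\|\Big(\bar g_r-\sum_\theta c_{r\theta}z_\theta\Big)\nu_O^{1/2}\Big\|_2\le2\eta+o(1). \tag{6}
$$

*Factorization.* In (5) and (6) we may replace the state and the cocycles by their pinched versions, at a cost of $o(1)$. Their blocks are the states and cocycles of the noisy post-measurement sources $\tilde W_A^\theta$ and $\tilde W_B^\theta$. The optimal coefficients in (6) are then $c_{r\theta}=\langle g_r\rangle_{\tilde W_B^\theta}$. Hence
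$$
\Big|\mathrm{Tr}\,\nu_O\bar f_r\bar g_r-\sum_\theta p_\theta\langle f_r\rangle_{\tilde W_A^\theta}\langle g_r\rangle_{\tilde W_B^\theta}\Big|\le2\eta\,|f_r|+o(1),
$$
where $|f_r|$ is the sum of the absolute coefficients of $f_r$. Choose $\eta$ with $2\eta\sum_r|f_r|\le\varepsilon$. Together with (2), (5), and a cost of $2\varepsilon$ for the noise, this proves (4).

*Removing the hypothesis (3).* We use the usual conditioning argument [16]. Draw independent index pairs and put $G_t=(A_{i_t},B_{j_t})$. Given the indices, the entropies $H(G_{t+1}|O,G_1,\dots,G_t)$ are nonincreasing and lie in $[0,2]$. For some $t\le2/\delta$, the next decrease is at most $\delta$. Adjoining $G_1,\dots,G_t$ and their indices to $O$ thus gives a state $\nu^+$ satisfying (3), with $\mathrm{par}(\nu^+)\le\mathrm{par}(\nu)$.

Apply (4) to $\nu^+$. The outcomes with $p_\theta<\varepsilon/\Theta$ have total probability at most $\varepsilon$. So some other outcome has $H(W_A\boxtimes W_B)\le(\mathrm{par}(\nu)+6\varepsilon)/(1-\varepsilon)$. Its state is a $4^{-t}p_\theta$-branch of $\nu$: let $\mathcal K$ append random indices and a uniformly random guess of $G_1,\dots,G_t$, and then apply $z_\theta$. ∎

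### C. Interpolation

Let $V$ be uniform on $C$ and independent of $XE$. Choose independent uniform orderings $\pi_1,\pi_2$ of the coordinates. Position $k$ reads the pair $(V_{\pi_1(k)},X_{\pi_2(k)})$ and applies a channel to it, which we call its *type*.

Given a finite list of types and a vector of counts $c$ with sum $|c|\le n$, let $D_c$ be the outputs of $|c|$ positions, $c_\tau$ of them of type $\tau$. Let $\Lambda$ be the indices they read, and put
$$
S(c)=H_\alpha(D_c|E\Lambda).
$$
We write $e_\tau$ for the unit vectors and assume $s\le\frac13$. The following is the chain rule of [3], adapted to this setting.

**Lemma 6 (Chain Rule).** For every count vector $b$, with $N=n-|b|$, there is a state $\nu$ of bits $A_1,\dots,A_N,B_1,\dots,B_N$ and a system $O$ such that, whenever $|c|\le N$,
$$
S(b+c)-S(b)=H_\alpha(D'_c|O\Lambda')_\nu .
$$
Here $D'_c$ is generated from the $A$ and $B$ bits in the same way, at fresh random indices $\Lambda'$.

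*Proof.* Let $O=D_bE\Lambda$. Let $A$ and $B$ list the unread bits of $V$ and $X$ in increasing order of index. From their joint state $\rho_{ABO}$ define
$$
r_{ABO}=\rho_{E\Lambda}^{-\beta}\,\rho_{ABO}\,\rho_{E\Lambda}^{-\beta},\qquad
\nu_{ABO}=r_O^{s/2}\,r_{ABO}\,r_O^{s/2}\big/\,\mathrm{Tr}\,r_O^\alpha .
$$
Then $\mathrm{Tr}\,r_O^\alpha=2^{-sS(b)}$ and $\nu_O^{-\beta}\nu_{ABO}\nu_O^{-\beta}=r_{ABO}/(\mathrm{Tr}\,r_O^\alpha)^{1/\alpha}$. Generate the new outputs on both sides, take the trace of the $\alpha$-th power, and average over $\Lambda'$. ∎

A first consequence is that sampling single bits preserves the entropy rate; compare [17].

**Lemma 7 (Sampling).** For a uniformly random set $I$ of $t$ coordinates,
$$
H_\alpha(X_I|E\,I)\ge\tfrac tnH_\alpha(X|E)-6st .
$$

*Proof.* Call the left side $f(t)$, and use Lemma 6 with the type that outputs its source bit. By (A1), subadditivity and (A2),
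$$
f(n)-f(t)\le(n-t)H(B_j|O,j)_\nu\le(n-t)\big(f(t+1)-f(t)+6s\big).
$$
Thus $g(t)=(f(n)-f(t))/(n-t)$ satisfies $g(t+1)\le g(t)+6s/(n-t-1)$. For $t<n$ it follows that $g(t)\le f(n)/n+6st/(n-t)$, which is the claim. The case $t=n$ is trivial. ∎

We now fix the types. Type $0$ outputs the sum of its two bits. There is one further type $\tau$ for each $W\in\mathcal N$:

- If $H(W)\ge h$, put $W_\tau=W$ and $r_\tau=0$.
- Otherwise, obtain $W_\tau$ by adding independent noise to the bit of $W$ until its entropy equals $h$, and put $r_\tau=1$.

On reading $(v,x)$, type $\tau$ outputs $(v+Z,Q)$ for a fresh copy $(Z,Q)$ of $W_\tau$. It also outputs $x$ if $r_\tau=1$. Define
$$
F(c)=S(c)-\sum_{\tau\ne0}c_\tau\mu_\tau,\qquad \mu_\tau=H(Q_\tau)+r_\tau h .
$$
By Lemma 6 and (A1), $F$ is nondecreasing in $c_0$. Also, adding one position changes both $F(c)$ and $F(c)+6\varepsilon c_0$ by at most a constant $M\ge1$ that depends only on $\mathcal N$.

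**Lemma 8 (Removing the Sums).** Fix $s\le\varepsilon/6$. For all sufficiently large $n$, uniformly in $L$ and the source, there is $c$ with $c_0=0$ and $|c|=n$ such that $F(c)\le F(ne_0)+7\varepsilon n$.

*Proof.* We first claim that whenever $|b|+J\le n$, with $J\ge1$, some $\tau\ne0$ satisfies
$$
F(b+Je_\tau)-F(b)\le J\big[F(b+e_0)-F(b)+4\varepsilon\big]+\tfrac\alpha s\log\tfrac1p , \tag{7}
$$
where $p$ comes from Lemma 5.

Take $\nu$ from Lemma 6 and its branch $\nu'$ from Lemma 5, with sources $W_A,W_B$. Let $W\in\mathcal N$ approximate $W_B$, and let $\tau$ be its type. The output $D$ of one position of this type obeys
$$
H(D|O',i,j)_{\nu'}-\mu_\tau\le H(W_A\boxtimes W_\tau)+r_\tau\big(H(W_B)-h\big)\le H(W_A\boxtimes W_B)+2\varepsilon . \tag{8}
$$
For $r_\tau=0$, the second inequality is Lemma 4. For $r_\tau=1$, we also use
$$
H(W_A\boxtimes W_\tau)-h\le H(W_A\boxtimes W)-H(W).
$$
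This is data processing, since each side is a conditional mutual information between $A_i$ and $A_i+Z$.

By Lemma 5 and (A2), the right side of (8) is at most $\mathrm{par}(\nu)+3\varepsilon\le F(b+e_0)-F(b)+4\varepsilon$. Now apply Lemma 9 of Appendix A to $J$ such positions, and use subadditivity. This proves (7).

Fix $J$ with $M+\frac\alpha s\log\frac1p\le\varepsilon J$, and put $n'=n-\lceil(M+1)\sqrt n\rceil$. Let $c^*$ minimize
$$
G(c)=F(c)+6\varepsilon c_0+(|c|-n')^2/\sqrt n
$$
over all count vectors. Adding or removing one position shows that $\big||c^*|-n'\big|\le M\sqrt n$. So at least $\sqrt n\ge J$ positions are unused.

Suppose $c_0^*\ge1$. Put $b=c^*-e_0$ and $\lambda=-2(|c^*|-n')/\sqrt n$. Minimality gives, for every $\tau\ne0$,
$$
F(c^*)-F(b)\le\lambda-6\varepsilon+1/\sqrt n,\qquad
F(c^*+Je_\tau)-F(c^*)\ge J\lambda-J^2/\sqrt n .
$$
The second inequality implies $F(b+Je_\tau)-F(b)\ge J\lambda-J^2/\sqrt n-M$. Substituting into (7) yields $\varepsilon\le(J+1)/\sqrt n$, which fails for large $n$.

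Hence $c_0^*=0$, and $F(c^*)\le G(n'e_0)\le F(ne_0)+6\varepsilon n$. Filling the $O(\sqrt n)$ unused positions with any type $\tau\ne0$ completes the proof. ∎

### D. Assembling the Pieces

*Proof of Theorem 1.* The string $V+\Pi X$ is uniform on the coset specified by $L\Pi X$. Therefore
$$
F(ne_0)=\dim C+H_\alpha(L\Pi X|E\Pi). \tag{9}
$$
Take $c$ from Lemma 8. Since $c_0=0$, the outputs derived from $V$ are independent of those derived from $X$, and $S(c)=S_V+S_X$ splits accordingly. With $t=\sum_\tau r_\tau c_\tau$, Lemma 7 and (A1) give
$$
S_X-th\ge-\big(nh-H_{\min}(X|E)\big)_+-\varepsilon n. \tag{10}
$$

To evaluate $S_V$, put $q_\tau=c_\tau/n$. Let $\bar W$ be the mixture of the $W_\tau$ with these weights, with $\tau$ included in the side information. Then $H(\bar W)\ge h$. Let $\omega^\tau_v$ be the state of $(v+Z,Q)$ for $W_\tau$. These finitely many states are at least $\lambda_0\mathbb 1$, for some $\lambda_0>0$ depending only on $\mathcal N$. For a string of types $\phi$, put
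$$
\omega_\phi=\mathbb E_V\bigotimes_k\omega_{V_k}^{\phi_k}.
$$
Then $2^{-sS_V}$ is the average of $\mathrm{Tr}\,\omega_\phi^\alpha$ over strings with composition $c$. An i.i.d. string with law $q$ has this composition with probability at least $(n+1)^{-|\mathcal N|}$. Moreover, $\omega_\phi$ is invariant under translation by codewords, so one factor of it can be replaced by the term with $V=0$. This gives
$$
2^{-sS_V}\le(n+1)^{|\mathcal N|}\,\mathrm{Tr}\,\varrho^{\otimes n}f,\qquad
\varrho=\bigoplus_\tau q_\tau\omega_0^\tau,\qquad f=\bigoplus_\phi\omega_\phi^s .
$$
Operator monotonicity of $x^s$ shows that $\lambda_0^sf_{(k)}\le f\le f_{(k)}$, where $f_{(k)}$ is defined like $f$ with coordinate $k$ omitted. Lemma 10 of Appendix C now applies, with $a=s\ln(1/\lambda_0)$. Choose $s$ small enough in terms of $\varepsilon$ and $\lambda_0$, and then $n$ large. We obtain
$$
S_V\ge\mathbb E_{\phi\sim q^{\otimes n}}H(\omega_\phi)-\varepsilon n
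=\dim C+\mathrm{out}_L(\bar W)+\sum_\tau c_\tau H(Q_\tau)-\varepsilon n . \tag{11}
$$
Lemma 8 and (9)–(11) give the required inequality with $\bar W$ and error $9\varepsilon n$. Finally, round $q$ to a fixed finite grid, to within $\varepsilon$ in total variation. This changes $\mathrm{out}_L$ by at most $\varepsilon n$, and the rounded mixtures form $\mathcal T$.

The constants were chosen in the order $\mathcal N$ and $p$, then $s$, then $J$, then $n_0$. None depends on $L$ or on the source. ∎

*Proof of Theorem 2.* For (a), there is a normalized classical-quantum state within trace distance $\delta$ of the source whose min-entropy is at least $nh-1$ [18]. Apply Theorem 1 to it with accuracy $\varepsilon/2$. Then use (A3) with smoothing $2^{-s\varepsilon n/16}$, followed by (A4). The resulting error is exponentially small, and returning to the original state adds at most $2\delta$.

For (b), let $(K,R)$ be the dual source of Lemma 11 in Appendix C. It has $H_{\min}^\delta(K|R)\ge n(1-h)$. Apply (a) at rate $1-h$ to the map $K\mapsto K|_C$. For the two-universal hash, use restriction to a uniformly random subspace $C'\subseteq C$ of the largest permitted dimension, or $C'=0$ if none is permitted. By Lemma 11, $X$ can be recovered from $Y$ and $\Pi X\bmod C'$, with at most twice the error in (a). This information consists of $L\Pi X$ and $\dim C-\dim C'$ further parities.

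Let $\mathcal T^-$ consist of the duals $W$ of the test sources $W'=(Z',Q')$ just used. Apply (13) to $n$ copies of $W'$, with the subspaces $\mathbb F_2^n$ and $C^\perp$. This gives
$$
H(W)=1-H(W')\le h,\qquad \mathrm{res}_L(W)=\dim C-H\big(Z'^n|_C\,\big|\,Q'^n\big),
$$
which yields the stated number of parities. Decreasing $\zeta$ absorbs the factor of two. ∎

## III. Converse

The bounds are tight to first order, because the test sources are themselves almost admissible. Fix $0<h<1$ and $\delta>0$, and take the worst $W\in\mathcal T^+$. With probability $\varepsilon$, replace it by a uniform bit with no side information, and tell the adversary that this happened. Its entropy now exceeds $h$.

By the asymptotic equipartition property, $n$ copies satisfy the hypothesis of Theorem 2(a) for large $n$. Permuting these copies changes no entropy, so
$$
H(L\Pi X|E\Pi)\le\min_{W\in\mathcal T^+}\mathrm{out}_L(W)+\varepsilon n .
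$$
Similarly, reveal the bit of the worst $W\in\mathcal T^-$ with probability $\varepsilon$. This gives a source admissible in (b) with
$$
H(X|L\Pi X,Y,\Pi)\ge\max_{W\in\mathcal T^-}\mathrm{res}_L(W)-\varepsilon n .
$$
By continuity of entropy, protocols with vanishing error cannot beat these two quantities by more than $o(n)$.

One might hope that classical test sources would be enough. They are not.

**Proposition 1 (Quantum Tests Are Necessary).** For every $\varepsilon\in(0,1)$ there are $R\in(0,1)$ and linear maps whose kernels have rate tending to $R$, with the following properties. Every classical binary source with $H(W)\le1-R$ has $\mathrm{res}_L(W)=o(n)$. Yet some qubit source with $H(W)=1-R/\varepsilon$ has $\mathrm{res}_L(W)\ge(1-\varepsilon)Rn-o(n)$.

*Proof.* Let the $Z_k$ be independent bits with $\mathbb E(-1)^{Z_k}=\theta$ and entropy $1-R$, so that $\theta^2\le2R\ln2$. Divide the coordinates into blocks of length $b$. For each block put $d(z)=(z_1+z_2,\dots,z_1+z_b)$. Bounding entropy by collision entropy and using Parseval's identity,
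$$
b-1-H(d(Z))\le\log\sum_{j\text{ even}}\binom bj\theta^{2j}\le\log\cosh(b\theta^2)\le2(bR)^2 .
$$
Let $L$ consist of an optimal linear compressor for the vectors $d$, together with one for the first bits of the blocks given these vectors. Then $m=n(1-R)+o(n)$, and $Z^n$ is recoverable from $LZ^n$ with vanishing error. Every classical symmetric channel of capacity at least $R$ is more capable than the binary symmetric channel of capacity $R$, and this order is preserved by products [7]. This proves the first assertion.

Now let $W$ be a uniform bit $z$ with side information $\sqrt{1-q}\,|0\rangle+(-1)^z\sqrt q\,|1\rangle$, where $h_2(q)=R/\varepsilon$ and $q\le\frac12$. On a coset of $C$, the vectors $d$ carry at most $2bR^2n+o(n)$ bits. Given $d$, each block is in one of two pure states with overlap $(1-2q)^b\ge1-2bq$. If $bq\le\frac12$, the Holevo information of a coset is therefore at most
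$$
n\big[2bR^2+h_2(bq)/b\big]+o(n).
$$
Take $b=\lfloor1/(R\log(1/R))\rfloor$ and let $R$ be small. Then $q=O(R/\log(1/R))$, and the bracket is $O\big(R\log\log(1/R)/\log(1/R)\big)$, which is below $\varepsilon R$. Since $\mathrm{res}_L(W)$ is $\dim C$ minus this Holevo information, the claim follows. ∎

## IV. Asymptotic Analysis

For capacity-achieving codes, the universal hashing in Theorem 2 removes or adds only $o(n)$ bits.

**Corollary 1.** Let $L_n$ have $m/n\to h\in(0,1)$. Suppose that $\mathrm{res}_{L_n}(W)=o(n)$ for each fixed binary source with $H(W)<h$. Then, for $\delta\le\frac12$ and uniformly over all sources:

(a) If $H_{\min}^\delta(X|E)\ge nh$, hashing away $o(n)$ bits of $L_n\Pi X$ gives a $(2\delta+o(1))$-secret key.

(b) If $H_{\max}^\delta(X|Y)\le nh$, then $Y$, $\Pi$, $L_n\Pi X$ and $o(n)$ further parities determine $X$ with error $4\delta+o(1)$.

*Proof.* Suppose $H(W)\le h$. Revealing the bit with probability $\varepsilon$ brings its entropy below $h$, and changes $\mathrm{res}$ by at most $\varepsilon n$. Hence $\mathrm{res}_{L_n}(W)=o(n)$.

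Suppose $H(W)\ge h$. Reveal the bit often enough to lower its entropy to $h-\varepsilon$. This can only lower $\mathrm{out}$, so $\mathrm{out}_{L_n}(W)\ge n(h-\varepsilon)-o(n)$.

The test sets are finite, so Theorem 2 applies with $\varepsilon$ tending to zero sufficiently slowly. ∎

Mandal and Pfister [9] proved that Reed–Muller codes have vanishing bit-error probability on every binary-input symmetric classical-quantum channel, at any fixed rate below its Holevo capacity. By Fano's inequality and subadditivity, their parity-check maps satisfy the hypothesis of Corollary 1, for every limiting rate in $(0,1)$.

These primitives can now be inserted into the construction of [1]. Consider any classical-quantum channel with $n$ input bits whose uniform input has $H^\delta_{\max}(X|Y)\le nh$. Lemma 2 of [1] turns (b) into a code of rate $1-h-o(1)$ and average error $4\delta+o(1)$. This code is a coset of a subcode of a permuted copy of $\ker L_n$.

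For private communication, let an auxiliary string $T\in\mathbb F_2^n$ satisfy $H^\delta_{\min}(T|E)\ge nh_1$ and $H^\delta_{\max}(T|Y)\le nh_2$, with $0<h_2<h_1<1$. Use (a) as the extractor, and apply (b) to its output padded with zeros. The construction of [1] then transmits $n(h_1-h_2)-o(n)$ bits with error and leakage $O(\delta)+o(1)$.

Theorem 1 is also informative for poor hash functions. If $L$ outputs the sums of $n/2$ disjoint pairs, then $L\Pi$ is the random-matching map of [6], with a perfect matching, and $\mathrm{out}_L(W)=\frac n2H(W\boxtimes W)$. Its worst-case entropy against coherent attacks is thus given, to first order, by minimizing $H(W\boxtimes W)$ subject to $H(W)\ge h$. This is the information-combining problem studied by Hirche and Reeb [19].

## V. Conclusions

Renes and Renner showed that channel coding needs no knowledge of how its primitives work. We have shown that, for permuted binary linear maps and to first order, the primitives in turn need to be understood only on memoryless sources. Any result on the equivocation of a linear code over all memoryless symmetric classical-quantum channels of a given capacity becomes a statement about arbitrary channels and adversaries.

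The proof has limitations. Lemma 5 is proved by a limiting argument, so we give no explicit convergence rate. The decoders are not shown to be efficient, and the permutation uses $\Theta(n\log n)$ random bits. We also have not identified the worst memoryless source for a given map. By Proposition 1, it cannot always be taken to be classical.

## Appendix

### A. Rényi and Smooth Entropies

We use the following facts for $\alpha=1+s$, $0<s\le\frac13$. Fact (A2) is Lemma B.9 of [3]. The others, as well as data processing and the asymptotic equipartition property, can be found in [18].

- **(A1)** $-\log\dim A\le H_\alpha(A|B)\le H(A|B)$. For classical $A$, also $H_\alpha(A|B)\ge H_{\min}(A|B)\ge0$.
- **(A2)** For a bit $A$, $H_\alpha(A|B)\ge H(A|B)-6s$.
- **(A3)** $H_{\min}^\delta(A|B)\ge H_\alpha(A|B)-s^{-1}\log(2/\delta^2)$.
- **(A4)** Two-universal hashing of a classical $A$ to $\ell$ bits gives a key that is $\big(2\delta+2^{(\ell-H_{\min}^\delta(A|B))/2}\big)$-secret from $B$.

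We also use that $H(A|B)$ changes by at most $2\delta\log\dim A+(1+\delta)h_2(\frac{\delta}{1+\delta})$ between states at trace distance $\delta$ [20].

**Lemma 9 (Branches).** Suppose $\mathcal K(\nu_{DO})\ge p\,\nu'_{DO'}$, where $\mathcal K$ is a completely positive, trace-nonincreasing map from $O$ to $O'$. Then
$$
H_\alpha(D|O)_\nu\le H(D|O')_{\nu'}+\tfrac\alpha s\log\tfrac1p .
$$

*Proof.* Let $Q_\alpha(\rho\|\sigma)=\mathrm{Tr}(\sigma^{-\beta}\rho\sigma^{-\beta})^\alpha$ and $\tau=\mathcal K(\nu_O)$. Complete $\mathcal K$ to an instrument, apply data processing, and drop the other outcome. Since $Q_\alpha$ is monotone in its first argument,
$$
Q_\alpha(\nu\|\mathbb 1\otimes\nu_O)\ge p^\alpha Q_\alpha(\nu'\|\mathbb 1\otimes\tau)\ge p^\alpha2^{sD(\nu'\|\mathbb 1\otimes\tau)}\ge p^\alpha2^{-sH(D|O')_{\nu'}} .
$$
The last step uses $\mathrm{Tr}\,\tau\le1$. ∎

### B. Proofs of the Cocycle Lemmas

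*Proof of Lemma 1.* For a Hermitian contraction $x$, consider the bit with conditional operators $\rho_\pm=\frac12\rho^{1/2}(1\pm x)\rho^{1/2}$. Let $H$ be its conditional entropy and put $P_r=\rho(\rho+r)^{-1}$. Then
$$
(1-H)\ln2=-\frac12\int_0^\infty\sum_\pm\ln\frac{\det(2\rho_\pm+r)}{\det(\rho+r)}\,dr
=\sum_{k=2,4,\dots}\frac{m_k}k,\qquad m_k=\int_0^\infty\mathrm{Tr}(xP_r)^k\,dr .
$$
The first equality follows by integrating eigenvalue by eigenvalue. The second follows by expanding $\ln\det(1\pm xP_r)$. By Hölder's inequality, $0\le m_k\le\int\mathrm{Tr}P_r^k\,dr=1/(k-1)$. The series can therefore be truncated with uniformly small error.

In an eigenbasis of $\rho$,
$$
m_k=\sum x_{i_1i_2}\cdots x_{i_ki_1}\,\kappa(\lambda_{i_1},\dots,\lambda_{i_k}),\qquad
\kappa(\lambda)=\int_0^\infty\prod_j\frac{\lambda_j}{\lambda_j+r}\,dr .
$$
The function $\kappa$ is symmetric and homogeneous of degree one, and $\kappa\le\sqrt{\lambda_{\min}\lambda_{\max}}$. By cyclic symmetry we may replace it by $\lambda_{i_1}q(y)$, where $y_j=\ln(\lambda_{i_j}/\lambda_{i_1})$ and
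$$
q(y_2,\dots,y_k)=\frac{k\,\kappa(1,e^{y_2},\dots,e^{y_k})}{1+\sum_{j\ge2}e^{y_j}} .
$$
This function is analytic for $|\mathrm{Im}\,y_j|\le1$, where it is $O(e^{-\|\mathrm{Re}\,y\|_\infty/2})$. By Cauchy's estimates it is a Schwartz function, so $q(y)=\int\hat q(t)e^{it\cdot y}dt$ with $\hat q$ integrable. It follows that
$$
m_k=\int\hat q(t)\,\mathrm{Tr}\big[\rho\,x\,\sigma_{t_2}(x)\,\sigma_{t_2+t_3}(x)\cdots\sigma_{t_2+\dots+t_k}(x)\big]\,dt . \tag{12}
$$

It remains to build a suitable $x$ from cocycles. Let $g$ be the centered Gaussian density of variance $v^2$. By shifting the contour,
$$
M_w:=\int g(t)\,\rho_w^{1/2+it}\rho^{-1/2-it}\,dt=\int g(t+i/2)\,u_w(t)\,dt .
$$
Convexity gives $\sum_wM_w^\dagger M_w\le\mathbb 1$. Thus $x=\sum_{a,b}(-1)^{a+b}M_{ab}^\dagger M_{ab}$ is a Hermitian contraction.

Since $M_w\rho^{1/2}=\rho_w^{1/2}\int g(t)u_w(t)\,dt$, (1) gives $\|M_w\rho^{1/2}-\rho_w^{1/2}\|_2\le v\ln(1/\gamma)$. The bit defined by $x$ is therefore within trace distance $O(v\ln(1/\gamma))$ of the bit $a+b$. For small $v$, their conditional entropies are uniformly close.

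By (1), the expression (12) is now an integral of expectations of words, against integrable weights that do not depend on the state. Words are uniformly Lipschitz in their time arguments. Hence the integrals can be replaced by fixed finite sums. ∎

*Proof of Lemma 2.* We follow Petz's argument, in the stable form of Carlen and Vershynina [21]. Fix $w$, and let hats denote images under $\mathcal E$. On Hilbert–Schmidt space put $\Delta(x)=\rho x\rho_w^{-1}$ and $\xi=\rho_w^{1/2}$. Define $\hat\Delta$ and $\hat\xi$ on the subalgebra in the same way from $\hat\rho$ and $\hat\rho_w$. The map $U:x\hat\xi\mapsto x\xi$ is an isometry with $U^\dagger\Delta U=\hat\Delta$. For
$$
\eta_r=(\Delta+r)^{-1}\xi-U(\hat\Delta+r)^{-1}\hat\xi,
$$
expanding the square gives
$$
r\|\eta_r\|^2\le\langle\eta_r,(\Delta+r)\eta_r\rangle=\langle\xi,(\Delta+r)^{-1}\xi\rangle-\langle\hat\xi,(\hat\Delta+r)^{-1}\hat\xi\rangle .
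$$
The right side integrates over $r>0$ to $D(\rho_w\|\rho)-D(\hat\rho_w\|\hat\rho)$, in nats. These nonnegative differences sum over $w$ to the increase of $H(w|O)$, so each tends to zero. Since $\eta_r$ is uniformly Lipschitz on compact subsets of $(0,\infty)$, we get $\eta_r\to0$ for every $r>0$.

The functions $(\lambda+r)^{-1}$ span a dense subspace of $C_0[0,\infty)$. Hence $f(\Delta)\xi-Uf(\hat\Delta)\hat\xi\to0$ for all $f$ in that space. Moreover, $\langle\xi,\Delta^{\pm1}\xi\rangle\le1$, and likewise with hats. The spectral measures are thus tight in $(0,\infty)$, and the conclusion extends to $f(\lambda)=\lambda^{it}$.

This says that $\|(u_w(t)^\dagger-\hat u_w(t)^\dagger)\rho_w^{1/2}\|_2\to0$. By the floor, $u_w(t)^\dagger\approx\hat u_w(t)^\dagger$. Multiply on the right by $u_w(t)$ and on the left by $\hat u_w(t)$. ∎

### C. Miscellaneous Facts

**Lemma 10 (Bounded Differences).** Let $f$ be positive definite on $n$ systems, and let $0\le a\le1$. Suppose that for each $k$ there is $f_{(k)}$, acting trivially on system $k$, with $e^{-a}f_{(k)}\le f\le f_{(k)}$. Then every state $\varrho$ satisfies
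$$
\ln\mathrm{Tr}\,\varrho^{\otimes n}f\le\mathrm{Tr}\,\varrho^{\otimes n}\ln f+2na^2 .
$$

*Proof.* Let $f_k$ be the partial expectation of $f$ over the systems after $k$. Put $g=f_{k-1}\otimes\mathbb 1$ and $\Gamma=f_k-g$. Then $e^{-a}g\le f_k\le e^ag$, which implies $\Gamma f_k^{-1}\Gamma\le4\sinh^2(a/2)\,g\le2a^2g$. The resolvent identity gives
$$
\ln f_k-\ln g=\int_0^\infty(g+r)^{-1}\big[\Gamma-\Gamma(f_k+r)^{-1}\Gamma\big](g+r)^{-1}dr .
$$
The term linear in $\Gamma$ has zero expectation over system $k$. The other term is at least $-2a^2\mathbb 1$, because $\int_0^\infty g(g+r)^{-2}dr=\mathbb 1$. Take expectations and sum over $k$. ∎

The last lemma is the duality of Renes [22], in the form we need. Regard $X$ as $n$ qubits and purify $\rho_{XY}$ by a system $R$. Let $K$ be the outcome of measuring the qubits in the Hadamard basis. We call $(K,R)$ the *dual source*. For a subspace $C$, write $K|_C$ for the functional $c\mapsto c\cdot K$ on $C$.

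**Lemma 11 (Duality).** We have $H_{\min}^\delta(K|R)\ge n-H_{\max}^\delta(X|Y)$, and
$$
H\big(K|_C\,\big|\,R\big)=\dim C-H(X|X\bmod C,\,Y). \tag{13}
$$
If $K|_C$ is $\delta$-secret from $R$, then $X$ can be recovered from $X\bmod C$ and $Y$ with error at most $2\delta$.

*Proof.* The first claim is the uncertainty relation of [23]. Write the purification as $|\psi\rangle=\sum_x|x\rangle|\varphi_x\rangle_{YR}$, with $R$ holding a copy of $x$. Let $\tau$ be the marginal on $R$ of $|\varphi\rangle=\sum_x|x\bmod C\rangle|\varphi_x\rangle$.

The projector onto $K|_C=k$ is the average over $c\in C$ of $(-1)^{k(c)}$ times the shift by $c$. Expanding it shows that $K|_C$ is uniform, and that the state of $R$ given $k$ is $U_k\tau U_k^\dagger$. Here $U_k$ applies a sign depending on the copy of $x$, and leaves $\psi_R$ invariant. Thus the left side of (13) is $\dim C+H(\tau)-H(\psi_R)$, which equals the right side.

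The secrecy parameter is $\frac12\|\tau-\psi_R\|_1$. If it is at most $\delta$, Uhlmann's theorem gives an isometry on $(X\bmod C,Y)$ that takes $|\varphi\rangle$ to a state with overlap at least $1-\delta$ with $|\psi\rangle$. Measuring its first register returns the value of $x$ held in $R$ with probability at least $1-2\delta$. ∎
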